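\documentclass[final]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lb}[1]{\underline{#1}}
\newcommand{\ub}[1]{\overline{#1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[On the Hardness of Interval Matrix Exponentiation]{On the Hardness of Interval Matrix Exponentiation:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Goldsztejn proved that, for every $\epsilon>0$, it is NP-hard to enclose the exponential of an interval matrix with absolute accuracy $\epsilon$ in each entry. His proof invokes the NP-hardness of bounding a bilinear function over a box. This note gives a short, direct reduction from the independent set problem. It rests on one observation: two adjacent vertices cannot each carry a larger number than the other. The same observation then shows that the problem stays NP-hard when only the diagonal entries are uncertain.
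\end{abstract}

\maketitle

\section{Introduction}

A linear differential equation $z'=Az$ carries its state at time $0$ to its state at time $1$ by the matrix $\exp(A)=\sum_{k\geq0}A^k/k!$. If each coefficient of $A$ is only known to lie in an interval, then $A$ ranges over an interval matrix $[A]$, and a guaranteed solution requires bounds on the entries of all matrices in
\begin{equation}
	\exp([A]):=\{\exp(A):A\in[A]\}.
\end{equation}
Valid bounds can be obtained from the Taylor series or by scaling and squaring \cite{Gol09,GN14}. Sharp bounds are harder to obtain, because the terms that make up an entry need not reach their maxima together. The following example already contains the idea of this note.

\begin{example}\label{ex:edge}
Let $x_1,x_2,y_1,y_2$ range over $[0,1]$ in
\[
	A=\begin{pmatrix}
	0&6y_1&6y_2&0&0&0\\
	0&0&0&1&-1&0\\
	0&0&0&-1&1&0\\
	0&0&0&0&0&x_1\\
	0&0&0&0&0&x_2\\
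	0&0&0&0&0&0
	\end{pmatrix}.
\]
The top right entry of $\exp(A)$ is $y_1(x_1-x_2)+y_2(x_2-x_1)$. Each of the two terms can reach $1$, so bounding them separately gives $2$. But the first is positive only if $x_1>x_2$, and the second only if $x_2>x_1$. The true maximum is therefore $1$.
\end{example}

The two terms exclude each other as the two ends of an edge do in an independent set. In Section~\ref{s:main}, one such conflict is created for each edge of a graph. This proves the theorem of Goldsztejn \cite[Theorem~2]{Gol09}: for every $\epsilon>0$, enclosing $\exp([A])$ with entrywise absolute accuracy $\epsilon$ is NP-hard. The only result used is the NP-completeness of the independent set problem.

The proof in \cite{Gol09} places a bilinear function in the corner of the exponential of a nilpotent block matrix, following a related result on the cube of an interval matrix \cite{KKMN05}. It leaves the combinatorial work to \cite[Theorem~5.5]{KLRK98}, which states that the range of a bilinear function over a box is hard to approximate. Several arguments are known for the hardness of bilinear maximization. Those of Poljak and Rohn \cite{PR93,Roh00} and of Alon and Naor \cite{AN06} start from the maximum cut problem. The closest to ours is that of Tan \cite[Lemma~4]{Tan08}, who reduces the clique problem to a bilinear problem in $0/1$ variables. To apply his result to intervals, one first moves a maximizer to a corner of the box. His proof then modifies the maximizer twice, first to make its two vectors equal and then to remove conflicting vertices.

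We keep Goldsztejn's block pattern and, up to complementing the graph, Tan's coefficient matrix. The simplification lies in the argument: all three steps just described are replaced by the comparison of Example~\ref{ex:edge}, which applies at every point of the box. The underlying fact, that the strict local maxima of a function on a graph form an independent set, is familiar from Luby's algorithm \cite{Lub86}, among other places.

Since the comparison involves neither convexity nor the corners of the box, it also applies to entries that are not bilinear. Section~\ref{s:diag} uses this to prove NP-hardness when the uncertainty is confined to the diagonal. That section is a supplement, and Section~\ref{s:main} does not depend on it.

\section{Interval Matrices and Graphs}

\subsection{Accuracy of an enclosure}

An interval matrix $[A]=[\lb{A},\ub{A}]$ consists of the real matrices $A$ with $\lb{A}\leq A\leq\ub{A}$ entrywise. The endpoints of all input and output intervals are rational numbers written in binary. We use the notion of accuracy of \cite[Definition~1]{Gol09}.

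\begin{definition}\label{def:acc}
An interval matrix $[\lb{Z},\ub{Z}]$ is an $\epsilon$-accurate enclosure of $\exp([A])$ if, for all $i$ and $j$,
\[
	0\leq\ub{z}_{ij}-\max_{A\in[A]}\exp(A)_{ij}\leq\epsilon
	\quad\text{and}\quad
	0\leq\min_{A\in[A]}\exp(A)_{ij}-\lb{z}_{ij}\leq\epsilon.
\]
\end{definition}

\subsection{Independent sets}

Throughout, $G$ is a simple graph on the vertices $1,\ldots,n$, and $u\sim v$ means that $u$ and $v$ are adjacent. A set of vertices is independent if no two of them are adjacent, and $\alpha(G)$ is the largest size of such a set. Given $G$ and an integer $k$, deciding whether $\alpha(G)\geq k$ is NP-complete; this is Karp's clique problem \cite{Kar72} for the complement of $G$.

Let $B$ be the identity matrix minus the adjacency matrix of $G$, so that
\begin{equation}\label{eq:B}
	(Bx)_v=x_v-\sum_{u\sim v}x_u\qquad(x\in\R^n).
\end{equation}

\section{Computational Complexity of the $\epsilon$-Accurate Exponential}\label{s:main}

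The following is Goldsztejn's theorem. The proof builds an interval matrix from $G$ in polynomial time, in such a way that any $\epsilon$-accurate enclosure of its exponential reveals $\alpha(G)$.

\begin{theorem}\label{thm:main}
Fix any $\epsilon>0$. The problem of computing an $\epsilon$-accurate enclosure of $\exp([A])$, given an interval matrix $[A]$, is NP-hard.
\end{theorem}

\begin{proof}
Fix an integer $c>\epsilon$. Given $G$, let $[A]$ be the interval matrix formed by the matrices
\[
	A=\begin{pmatrix}
	0&6c\,y^T&0&0\\
	0&0&B&0\\
	0&0&0&x\\
	0&0&0&0
	\end{pmatrix},\qquad x,y\in[0,1]^n,
\]
with diagonal blocks of sizes $1,n,n,1$. The power $A^k$ vanishes outside the $k$th block superdiagonal, so only $A^3/6$ contributes to the top right entry of $\exp(A)$. By \eqref{eq:B}, this entry is
\begin{equation}\label{eq:corner}
	c\,y^TBx=c\sum_{v}t_v,\qquad\text{where}\quad t_v:=y_v\Bigl(x_v-\sum_{u\sim v}x_u\Bigr).
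\end{equation}
Each $t_v$ is at most $1$, and it is positive only if $x_v>x_u$ for every $u\sim v$. Hence no two adjacent vertices both have positive terms, and $\sum_vt_v\leq\alpha(G)$. Equality holds when $x=y$ is the indicator vector of a largest independent set.

The maximum of the top right entry is thus $c\,\alpha(G)$. Its upper bound $\ub{z}$ in any $\epsilon$-accurate enclosure lies between $c\,\alpha(G)$ and $c\,\alpha(G)+\epsilon$, and so $\alpha(G)=\lfloor\ub{z}/c\rfloor$.
\end{proof}

As in \cite{Gol09}, the matrices used satisfy $A^4=0$, and only their first row and last column are uncertain. Moreover, all endpoints belong to the fixed set $\{-1,0,1,6c\}$, so the problem is NP-hard in the strong sense.

\section{Computational Complexity of the Diagonally Interval Case}\label{s:diag}

An interval matrix $[\lb{A},\ub{A}]$ is diagonally interval if $\ub{A}-\lb{A}$ is diagonal. Such matrices describe systems with known couplings and uncertain growth or decay rates. Hlad\'{\i}k showed that the exact entrywise bounds of their cube can be computed in polynomial time \cite[Theorem~18]{Hla17}. For the exponential, the argument of Section~\ref{s:main} still gives hardness, with the product $x_uy_v$ replaced by a monotone function of $x_u$ and $y_v$.

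\begin{theorem}\label{thm:diag}
Fix any $\epsilon>0$. The problem of computing an $\epsilon$-accurate enclosure of $\exp([A])$ is NP-hard even for upper triangular, diagonally interval matrices $[A]$.
\end{theorem}

\begin{proof}
Fix an integer $c>2\epsilon$. Given $G$, put $K:=6n^2$, let $\one\in\R^n$ be the all-ones vector, and let $[A]$ be formed by the matrices
\[
	A=\begin{pmatrix}
	0&6c\,\one^T&0&0\\
	0&-\diag(y)&B&0\\
	0&0&-\diag(x)&\one\\
	0&0&0&0
	\end{pmatrix},\qquad x,y\in[0,K]^n.
\]
These matrices are upper triangular, since $B$ lies above the diagonal blocks. The last column of $\exp(sA)$ solves $z'=Az$. Writing its blocks as $w(s),r(s),q(s),1$ and solving from the bottom up, with $w,r,q$ vanishing at $s=0$, we get
\begin{gather*}
	q_u(s)=\int_0^se^{-x_u\sigma}\,d\sigma,\qquad
	r_v(s)=\int_0^se^{-y_v\tau}\bigl(Bq(s-\tau)\bigr)_v\,d\tau,\\
	w(1)=6c\sum_v\int_0^1r_v(s)\,ds.
\end{gather*}
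Integrating first in $s$, from $\sigma+\tau$ to $1$, shows that the top right entry of $\exp(A)$ is
\[
	w(1)=c\sum_vt_v,\qquad t_v:=F(x_v,y_v)-\sum_{u\sim v}F(x_u,y_v),
\]
where
\[
	F(a,b):=6\iint_{\substack{\sigma,\tau\geq0\\ \sigma+\tau\leq1}}(1-\sigma-\tau)\,e^{-a\sigma-b\tau}\,d\sigma\,d\tau.
\]
The function $F$ is positive, symmetric and decreasing in each argument. It satisfies $F(0,0)=1$ and, for $b\geq0$,
\begin{equation}\label{eq:small}
	F(K,b)\leq6\int_0^\infty e^{-K\sigma}\,d\sigma\int_0^1(1-\tau)\,d\tau=\frac{3}{K}=\frac{1}{2n^2}.
\end{equation}

Thus each $t_v$ is at most $1$. It is positive only if $F(x_v,y_v)>F(x_u,y_v)$, that is $x_v<x_u$, for every $u\sim v$. Once again the vertices with positive terms are independent, and $\sum_vt_v\leq\alpha(G)$.

Conversely, let $S$ be a largest independent set, and take $x_v=y_v=0$ on $S$ and $x_v=y_v=K$ elsewhere. Then $\sum_vF(x_v,y_v)\geq\alpha(G)$. There are at most $n^2$ subtracted terms $F(x_u,y_v)$. In each of them $u$ or $v$ lies outside $S$, so \eqref{eq:small} bounds it by $1/(2n^2)$. Hence $\sum_vt_v\geq\alpha(G)-\frac12$ at this point.

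The upper bound $\ub{z}$ of the top right entry in any $\epsilon$-accurate enclosure therefore satisfies
\[
	c\bigl(\alpha(G)-\tfrac12\bigr)\leq\ub{z}\leq c\,\alpha(G)+\epsilon<c\bigl(\alpha(G)+\tfrac12\bigr),
\]
which gives $\alpha(G)=\lfloor\ub{z}/c+\frac12\rfloor$.
\end{proof}

\end{document}
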